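# The statistical price of the pre-trained mean in conditional diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

The classification and regression diffusion model (CARD) uses a pre-trained estimate of the conditional mean twice: as the center of the noising process, and as a condition for the score. We determine, up to logarithmic factors, what each use costs the generative stage in the Wasserstein distance $W_q$, for every integer $q\ge1$. Let the mean be $\beta$-Hölder in $D$ covariates, so that pre-training on $n$ observations has error $\delta_n=n^{-\beta/(2\beta+D)}$.

Suppose first that the centered response has an arbitrary bounded law in $\mathbb R^d$, possibly discrete or singular, which is $\alpha$-Hölder in $k$ of the covariates. We prove that the minimax rate for this conditional law is $n^{-1/\max\{q(2+k/\alpha),\,d,\,D/\beta\}}$. The unknown center therefore costs only $n^{-\beta/D}$, the error of interpolating the mean from noiseless data.

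Suppose instead that the law of a scalar response is a Lipschitz function of its mean. For $\beta\le D$ the minimax rate is then $\delta_n^{1/q}$. In $W_2$, the first use costs polynomially less than the pre-training error, and the second costs its square root.

## 1 Introduction

Diffusion models (Ho et al., 2020) are often applied to prediction in two stages. A regression model $f_\phi(x)$ is first fitted to the conditional mean, and a diffusion model then learns the variation around it. CARD (Han et al., 2022) is built this way, as are residual diffusion models in weather prediction (Mardani et al., 2023). The second stage supplies the uncertainty of the prediction, so its accuracy is of independent interest.

Li (2025) bounds the $W_2$ error of CARD by its score error, and studies approximation of the score. In that analysis the first stage is assumed to be accurate. The target is the law of $Y$ given $f_\phi(X)$, which is expected to be close to the law of $Y$ given $X$. This leaves open how much of the first-stage error the second stage has to inherit.

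We answer this question with matching upper and lower bounds. The answer depends on whether the mean only positions the conditional distribution or also determines its shape.

### 1.1 Main contributions

**The mean as a center.** Theorem 1 gives the minimax rate for the centered conditional law. It covers every response dimension, every integer order $q$, every smoothness of the mean, and laws that change with the covariates. No density is assumed. The unknown mean is free, up to logarithms, exactly when $D/\beta\le\max\{q(2+k/\alpha),d\}$.

**The mean as a condition.** Theorem 2 treats a model in which conditioning on the mean loses no information. Conditioning on a pre-trained estimate is then minimax optimal. However, every method suffers the $q$-th root of the pre-training error, even if the exact mean is supplied at generation time.

**A method for vector responses and higher orders.** A law in $\mathbb R^d$ can be rough in some directions and smooth in others, and these directions can change with the scale. We construct a first stage whose errors lie in a known convex set of translations that nearly preserve the law. We then remove the effect of these errors to order $q$.

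### 1.2 Related Work

**Convergence theory for conditional generation.** The Wasserstein bound of Li (2025) follows the method of Kwon et al. (2022). Oko et al. (2023) prove minimax rates for unconditional diffusion models. Fu et al. (2024) and Tang et al. (2025) do so for conditional ones, in total variation or $W_1$; see also Park et al. (2026). These rates concern the whole conditional law, whose error is never smaller than the error in its mean. They do not isolate the second stage.

**Distributions of regression errors.** Akritas and Van Keilegom (2001) and Müller et al. (2004) obtain root-$n$ expansions for residual distribution functions. Efromovich (2005) and Plancade (2009) give rates for the error density, and Devroye et al. (2012) prove consistency. These results require a scalar error with a density.

The closest precedent for the form of Theorem 1 is Wang et al. (2008). They show that a rough mean affects variance estimation only through an interpolation error; Shen et al. (2020) treat random designs. Those results concern a single moment.

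That irregular noise makes a location easier to estimate is well known (Jirak et al., 2014; Baraud et al., 2017; Compton and Valiant, 2025), and it motivates our first stage. Other borrowed tools are credited where they are used.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and for volume, and $B_\rho$ for the closed ball of radius $\rho$ about the origin. The probability measures on $B_\rho$ form the set $\mathcal B(\rho)$, and we call them blurs. The translate of $\mu$ by $u$ is $T_u\mu$, and $\mu^\sigma=\mu*N(0,\sigma^2I)$.

The norm $\|\cdot\|_1$ is the $L^1$ or total variation norm. The Hellinger distance is $H(\mu,\mu')=\|\sqrt{d\mu}-\sqrt{d\mu'}\|_2$, so $H^2\le\|\mu-\mu'\|_1\le2H$.

Constants $c,C$ depend only on the model parameters and on $q$. The sample size $n$ is large, and $\ell=\log n$. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le\ell^CB$.

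### 1.4 Organization

Section 2 separates the two stages of CARD. Sections 3 and 4 treat the two uses of the mean. Appendices A and B prove Theorem 1, and Appendix C proves Theorem 2.

## 2 Background

**CARD.** With a constant noise schedule, the forward process is
$$dy_t=-(y_t-f_\phi(x))\,dt+\sqrt2\,dw_t .\tag{1}$$
Generation starts from $N(f_\phi(x),I)$ and follows the time reversal of (1) with a learned score. The difference $y_t-f_\phi(x)$ is an Ornstein–Uhlenbeck process. Any law $\hat\nu$ therefore defines a score, that of this process started from $\hat\nu$. With this score and a long horizon, CARD generates approximately $T_{f_\phi(x)}\hat\nu$.

**The two stages.** Let $m(x)=\mathrm E[Y\mid X=x]$, and let $\nu_x$ be the law of $Y-m(x)$ given $X=x$. If $\hat\nu$ has mean zero, then
$$W_2^2\big(T_{f_\phi(x)}\hat\nu,\ \mathcal L(Y\mid X=x)\big)=|f_\phi(x)-m(x)|^2+W_2^2(\hat\nu,\nu_x).\tag{2}$$
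The last term is the error of the generative stage.

**Residuals.** The usual second stage learns the law of $Y-f_\phi(X)$, which can inherit all of the first-stage error. Suppose that $\nu_x$ is uniform on $\{-1,1\}$. With probability $1/2$, a fresh residual is at distance $|m(X)-f_\phi(X)|$ from this set. Its law thus has squared $W_2$ error at least $\frac12\mathrm E|m(X)-f_\phi(X)|^2$.

The mean squared error of a linear smoother depends on the noise only through its variance. Over $\beta$-Hölder means it is therefore at least of order $\delta_n^2$, where
$$\delta_n=n^{-\beta/(2\beta+D)}$$
is the minimax regression rate (Stone, 1982).

## 3 Minimax Bound When the Mean Is a Center

### 3.1 Assumptions

We observe $n$ independent copies of $(X,Y)\in[0,1]^D\times\mathbb R^d$. Fix $\beta>0$, $\alpha\in(0,1]$, $k\in\{0,\dots,D\}$ and $L\ge1$. Put $J=\lceil\beta\rceil$.

**Assumption 1 (Design).** The density of $X$ lies between $1/L$ and $L$ on $[0,1]^D$.

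**Assumption 2 (Conditional mean).** The map $m$ belongs to the Hölder ball $\mathcal F$. That is, its coordinates have derivatives of order less than $J$ bounded by $L$, and those of order $J-1$ are Hölder with exponent $\beta-J+1$ and constant $L$.

**Assumption 3 (Centered law).** Each $\nu_x$ is supported in $B_1$, and
$$H(\nu_x,\nu_{x'})\le L\max_{j\le k}|x_j-x_j'|^\alpha .$$

For $k=0$ this says that $\nu_x$ does not depend on $x$. There is no smoothness requirement in the response. The laws may have atoms, or be carried by manifolds or fractal sets.

### 3.2 Convergence bound in the Wasserstein metric

**Theorem 1.** Let $q\ge1$ be an integer, let $x_0\in[0,1]^D$, and put
$$\varepsilon_n=n^{-1/\max\{q(2+k/\alpha),\ d,\ D/\beta\}}.$$
Then
$$\frac{c\,\varepsilon_n}{(\log n)^3}\ \le\ \inf_{\hat\nu}\ \sup\ \big(\mathrm E\,W_q^q(\hat\nu,\nu_{x_0})\big)^{1/q}\ \le\ (\log n)^C\varepsilon_n .$$
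The infimum is over possibly randomized estimators, and the supremum is over all distributions satisfying Assumptions 1–3.

If $m$ is known, the rate is $n^{-1/\max\{q(2+k/\alpha),d\}}$. Indeed, the corresponding lower bounds use $m=0$, and the upper bound applies to $Y-m(X)$ with $\beta=D$. The price of the unknown mean is thus the additional term $n^{-\beta/D}$.

For example, take $k=0$, $d\le4$ and a Lipschitz mean of four covariates. In $W_2$, the residuals of a linear smoother have error $n^{-1/6}$. Theorem 1 gives $n^{-1/4}$, the same rate as with a known mean.

**Corollary 1.** Let $f_\phi$ be any pre-trained mean with coordinates clipped to $[-L,L]$. There is a score, computed from the data, for which CARD with horizon $\log n$ generates at $x_0$ a law $\hat p$ satisfying
$$\mathrm E\,W_2^2\big(\hat p,\mathcal L(Y\mid X=x_0)\big)\le \mathrm E|f_\phi(x_0)-m(x_0)|^2+(\log n)^C\,n^{-2/\max\{4+2k/\alpha,\,d,\,D/\beta\}}.$$

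The first-stage error enters once, with coefficient one. The remainder does not depend on the quality of $f_\phi$.

### 3.3 Overview of Proof Idea

Write $\nu=\nu_{x_0}$. Call $u$ a near-period at noise level $\sigma$ if $\nu^\sigma$ and $T_u\nu^\sigma$ are statistically indistinguishable after blurs of radius $O(\sigma)$.

At each noise level we learn a template for $\nu^\sigma$, up to translation and blur. We then choose a mean estimate $f$ that fits every template on every small box of covariates. This forces $m(x)-f(x)$ to be a near-period at all levels.

Near-periods can still be harmful. A lattice law with a smooth envelope has each short lattice vector as a near-period. But $m-f$ is continuous on a connected domain. A fixed point argument then shows that the whole convex hull of its range consists of near-periods.

Next, a Fourier argument shows that differences of $\nu$ of order $q+1$ along near-periods are small. Hence the first-stage error affects the residual law only through its moments of order at most $q$. These moments cannot all be estimated accurately enough. We show that they can be corrected to those of an unknown blur of radius about $n^{-\beta/D}$, which is harmless in $W_q$.

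## 4 Minimax Bound When the Mean Is a Condition

### 4.1 New Technical Assumption

Accuracy of $f_\phi$ alone does not make $Y\mid f_\phi(X)$ close to $Y\mid X$. For instance, the mean may be constant while the variance is not. The following assumption makes the exact mean a sufficient condition for generation.

**Assumption 4 (Sufficient mean).** The response is scalar and $\nu_x=\bar\nu_{m(x)}$. Here $(\bar\nu_u)_{u\in\mathbb R}$ are centered laws on $[-1,1]$ with $H(\bar\nu_u,\bar\nu_{u'})\le L|u-u'|$.

The generative stage must now learn the kernel $P_u=T_u\bar\nu_u$, which is the law of $Y$ given $m(X)=u$. We evaluate an estimate at the exact mean:
$$\mathcal R(\hat P)=\Big(\mathrm E\int W_q^q\big(\hat P_{m(x)},P_{m(x)}\big)\,dP_X(x)\Big)^{1/q}.$$

### 4.2 Convergence guarantee

**Theorem 2.** Let $\beta\le D$ and $q\ge1$. Under Assumptions 1, 2 and 4,
$$c\,\big(\delta_n/\log^2n\big)^{1/q}\ \le\ \inf_{\hat P}\ \sup\ \mathcal R(\hat P)\ \le\ C\,(\delta_n\log n)^{1/q}.$$
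The upper bound is attained by conditioning on a pre-trained mean.

If $m$ were known during training, the risk would be $O(n^{-1/(3q)})$ for every $D$. So for $D>\beta$ the rate is caused by pre-training.

### 4.3 Overview of Proof Idea

For the lower bound, we let the weights of three separated modes oscillate as a function of $\log u$. The mean is a sum of bumps with random heights. A very small relative change in a height reverses the oscillation on the whole bump. The data cannot detect this change, so they cannot determine the sign of the oscillation.

## Conclusions

An unknown mean costs the generative stage $n^{-\beta/D}$ when it serves as a center, and $\delta_n^{1/q}$ when it determines the shape of the law. Both prices are unavoidable up to logarithms.

The estimator in Theorem 1 uses exhaustive search and knows the model parameters. We do not show that score matching, or any polynomial-time method, attains its rate. Non-integer $q$, smoothness $\alpha>1$ and the exact logarithmic factors in Theorem 1 remain open.

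## References

- Akritas, M. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.* 28.
- Banakh, T., Jabłońska, E. and Jabłoński, W. (2019). The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. *Topol. Methods Nonlinear Anal.* 54.
- Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.
- Birgé, L. (2006). Model selection via testing. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
- Bołbotowski, K. and Bouchitté, G. (2025). Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. arXiv:2511.00232.
- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
- Dekel, S. and Leviatan, D. (2004). Whitney estimates for convex domains. *Found. Comput. Math.* 4.
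- Devroye, L., Felber, T., Kohler, M. and Krzyżak, A. (2012). $L_1$-consistent estimation of the density of residuals in random design regression models. *Statist. Probab. Lett.* 82.
- Efromovich, S. (2005). Estimation of the density of regression errors. *Ann. Statist.* 33.
- Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
- Fu, H., Yang, Z., Wang, M. and Chen, M. (2024). Unveil conditional diffusion models with classifier-free guidance. arXiv:2403.11968.
- Gemmell, P., Lipton, R., Rubinfeld, R., Sudan, M. and Wigderson, A. (1991). Self-testing/correcting for polynomials and for approximate functions. *STOC*.
- Ghosal, S. and van der Vaart, A. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* 35.
- Han, X., Zheng, H. and Zhou, M. (2022). CARD: Classification and regression diffusion models. *NeurIPS*.
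- Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42.
- Kwon, D., Fan, Y. and Lee, K. (2022). Score-based generative modeling secretly minimizes the Wasserstein distance. *NeurIPS*.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Li, M. (2025). Non-asymptotic convergence bound of conditional diffusion models. arXiv:2508.10944.
- Mardani, M. et al. (2023). Residual corrective diffusion modeling for km-scale atmospheric downscaling. arXiv:2309.15214.
- Müller, U., Schick, A. and Wefelmeyer, W. (2004). Estimating the error distribution function in nonparametric regression. Technical report, arXiv:1810.01645.
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
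- Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Park, S., Moon, K.-S. and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
- Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection. *Math. Methods Statist.* 18.
- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.
- Singh, S. and Póczos, B. (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tang, R., Lin, L. and Yang, Y. (2025). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. *ICLR*.
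- Wang, L., Brown, L., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix A. Proof of the upper bound in Theorem 1

Put $\nu=\nu_{x_0}$, $\tau=2+k/\alpha$ and $s=\max\{d,D/\beta\}$. Let $\Delta$ be the least integer power of 2 that is at least $\ell^{1+2\beta/D}\varepsilon_n$. A *scale* is a power of 2 in $[\Delta,1]$. For a scale $\sigma$, define
$$e_\sigma=(n\sigma^s)^{-1/\tau},\qquad U_\sigma=\{x\in[0,1]^D:\ |x_j-x_{0j}|\le e_\sigma^{1/\alpha}\text{ for }j\le k\}.$$
The window $V=U_1$ is contained in every $U_\sigma$. Cut each side of $U_\sigma$ into $\lceil\sigma^{-1/\beta}\rceil$ equal parts, giving boxes $Q$ of diameter $O(\sigma^{1/\beta})$. Then
$$e_\sigma\le\ell^{-1}(\Delta/\sigma)^q,\quad n|U_\sigma|\ge\sigma^{-s}e_\sigma^{-2},\quad n|Q|\gtrsim e_\sigma^{-2},\quad \sup_{x\in U_\sigma}H(\nu_x,\nu)\le Le_\sigma.\tag{3}$$
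The first bound follows from $n\sigma^s\ge(\sigma/\varepsilon_n)^{\max\{q\tau,s\}}\ge(\ell\sigma/\Delta)^{q\tau}$.

Split the sample into a bounded number of nearly equal parts. Each step uses fresh parts and is conditional on the earlier ones. "With high probability" means outside an event of probability $O(1/n)$. Since $e_\sigma^{-2}\ge\ell^2$, with high probability each part has at least $cn|Q|$ points in every box. If a step cannot be carried out, the estimator is the point mass $\delta_0$.

### A.1 Comparing laws up to a blur

Define
$$h_\rho(\mu,\mu')=\inf_{a,b\in\mathcal B(\rho)}H(\mu*a,\mu'*b).$$
This quantity is symmetric, nonincreasing in $\rho$, and invariant under a common translation. It vanishes if $\mu'=T_u\mu$ with $|u|\le\rho$. Moreover,
$$h_{\rho+\rho'}(\mu,\mu'')\le h_\rho(\mu,\mu')+h_{\rho'}(\mu',\mu'').\tag{4}$$
To see this, compare both $\mu*a*a'$ and $\mu''*b'*b$ with $\mu'*b*a'$, and use that convolution contracts $H$.

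The first lemma is the moment matching argument of Ghosal and van der Vaart (2007).

**Lemma 1.** Let $1/n\le\sigma\le\rho\le5$. There is a finite set $\mathcal N(\rho,\sigma)\subset\mathcal B(\rho)$, of log-cardinality $\lessapprox(\rho/\sigma)^d$, such that every $a\in\mathcal B(\rho)$ has $H(a^\sigma,b^\sigma)\le1/n$ for some $b\in\mathcal N(\rho,\sigma)$.

**Proof.** Cut $B_\rho$ into $O((\rho/\sigma)^d)$ cells of diameter at most $\sigma$. By Carathéodory's theorem, the restriction of $a$ to a cell has the same moments of order less than $p$ as a measure with at most $(p+1)^d$ atoms in the closed cell.

The $p$-th derivative of the $N(0,\sigma^2I)$ density along $v$ has $L^1$ norm at most $(|v|/\sigma)^p\sqrt{p!}$. By Taylor's formula, these replacements change $a^\sigma$ by at most $2/\sqrt{p!}$ in $L^1$. Take $p=\lceil C\ell\rceil$, and round atoms and weights to precision $n^{-C}$. ∎

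We use the following theorem (Le Cam, 1986, §16.4). For each $i\le N$, let $\mathcal P_i,\mathcal P_i'$ be convex sets of densities at Hellinger distance $d_i$. Then there is a test between all products from $(\mathcal P_i)$ and all products from $(\mathcal P_i')$ with both error probabilities at most $\exp(-\frac12\sum d_i^2)$. We combine these tests in a tournament, as in Birgé (2006).

**Lemma 2.** Let $Z_1,\dots,Z_N$ be independent with densities $\mu_i$. Let $\mathcal C$ be a finite set of $N$-tuples of probability measures, and let $\mathcal A\subset\mathcal B(\rho)$ be finite. Suppose that
$$H(\mu_i*a,c_i*b_i)\le\eta\quad\text{for all }i,$$
for some $c\in\mathcal C$, $a\in\mathcal A$ and $b_i\in\mathcal B(\rho)$. Given $\mathcal C,\mathcal A,\rho,\eta$, one can select $\hat c\in\mathcal C$ so that, with probability at least $1-n^{-3}$,
$$\frac1N\sum_i h_{3\rho}^2(\mu_i,\hat c_i)\le18\eta^2+\frac{4\log(n^3|\mathcal C||\mathcal A|)}N .$$

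**Proof.** For a pair $j=(c,a)$, let $\mathcal P_{j,i}$ be the set of densities $\mu$ with $H(\mu*a,c_i*b)\le\eta$ for some $b\in\mathcal B(\rho)$. This set is convex, because $H^2$ is jointly convex. Discard pairs for which one of these sets is empty.

Let $d(j,j')$ be the sum over $i$ of the squared Hellinger distances between $\mathcal P_{j,i}$ and $\mathcal P_{j',i}$. Test $j$ against $j'$ whenever $d(j,j')>t:=2\log(n^3|\mathcal C||\mathcal A|)$. Select a pair $\hat j$ that wins all its tests.

With probability at least $1-n^{-3}$, the pair $j^*$ in the hypothesis wins all its tests. Then $\hat j$ exists and $d(j^*,\hat j)\le t$. For $\mu\in\mathcal P_{j^*,i}$ and $\mu'\in\mathcal P_{\hat j,i}$, apply (4) along the chain $\mu_i,c_i^*,\mu,\mu',\hat c_i$. This gives $h_{3\rho}(\mu_i,\hat c_i)\le3\eta+H(\mu,\mu')$. Minimize over $\mu,\mu'$, square, and sum. ∎

### A.2 The first stage

The next lemma is a quantitative relative of results on sums of continua (Banakh et al., 2019).

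**Lemma 3.** Let $S\subset\mathbb R^d$ be compact, symmetric and path-connected, with $0\in S$. Every point of $\operatorname{conv}S$ is a sum of at most $d(2d+2)$ points of $S$.

**Proof.** By passing to its span, assume that $S$ spans $\mathbb R^d$. Choose $v_1,\dots,v_d\in S$ maximizing the absolute determinant, and use them as a basis. By Cramer's rule, $\operatorname{conv}S\subset[-1,1]^d$.

Take paths $g_i:[0,1]\to S$ from $0$ to $v_i$, and extend them to $\mathbb R$ by $g_i(t+1)=g_i(t)+v_i$. The map $g(t)=\sum_ig_i(t_i)$ is continuous, and $\|g(t)-t\|_\infty\le2d$.

For $u\in[-1,1]^d$, the map $t\mapsto u+t-g(t)$ sends $u+[-2d,2d]^d$ into itself. Brouwer's theorem gives $t$ with $g(t)=u$ and $\|t\|_\infty\le2d+1$. Each $g_i(t_i)$ is a point of $S$ plus $\lfloor t_i\rfloor v_i$, which proves the claim. ∎

**Proposition 1.** One can compute a bounded map $f$, a symmetric convex body $K$ with $B_\Delta\subset K\subset B_C$, and for each scale a template $\chi_\sigma\in\{\mu^\sigma:\mu\in\mathcal N(1,\sigma)\}$. With high probability they satisfy, for every scale $\sigma$:

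1. $h_{3\sigma}(\nu^\sigma,T_{v_\sigma}\chi_\sigma)\lessapprox e_\sigma$ for some $v_\sigma\in B_C$;
2. $m(x)-f(x)\in K$ for all $x\in V$;
3. $h_{C\sigma}(T_u\nu^\sigma,\nu^\sigma)\lessapprox e_\sigma$ for all $u\in2K$.

**Proof.** At scale $\sigma$, add independent $N(0,\sigma^2I)$ noise to the responses. Given the design, they then have densities $\mu_i=T_{m(X_i)}\nu_{X_i}^\sigma$.

**Step 1: A template.** Apply Lemma 2 to the points in $U_\sigma$, with $\rho=\sigma$ and $\mathcal A=\{\delta_0\}$. The candidates are $c_i=T_{g(X_i)}\mu^\sigma$, where $\mu\in\mathcal N(1,\sigma)$ and $g$ ranges over a uniform $\sigma$-net of $\mathcal F$. By the Kolmogorov–Tikhomirov bound, this net has log-cardinality $O(\sigma^{-D/\beta})$. Hence $\log|\mathcal C|\lessapprox\sigma^{-s}$.

The hypothesis holds with $\eta=(L+1)e_\sigma$ and $b_i=\delta_{m(X_i)-g(X_i)}$. By (3), the average in Lemma 2 is $\lessapprox e_\sigma^2$. Let $\chi_\sigma$ be the selected $\mu^\sigma$. Some index $i$ has a term no larger than the average. For this index, (3) and (4) give assertion 1.

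Define the known continuous functions $N_\rho(u)=h_\rho(T_u\chi_\sigma,\chi_\sigma)$, suppressing their dependence on $\sigma$. Each $N_\rho$ is even and vanishes on $B_\rho$. By (4),
$$N_{\rho+\rho'}(u+u')\le N_\rho(u)+N_{\rho'}(u').\tag{5}$$

**Step 2: Local fits.** On fresh data, apply Lemma 2 in each box $Q$, with $\mathcal A=\mathcal N(3\sigma,\sigma)$. The candidates are $T_{R(X_i)}\chi_\sigma$. Here $R$ ranges over the $n^{O(1)}$ polynomial maps of degree less than $J$ with coefficients in $\sigma\mathbb Z\cap[-C,C]$.

One of these maps is within $C\sigma$ of $m+v_\sigma$ on $Q$. By assertion 1 and Lemma 1, the hypothesis of Lemma 2 holds with $\rho=C\sigma$ and $\eta=\ell^Ce_\sigma$. Let $R_Q$ be the selected map. By (3), (4) and assertion 1, the empirical mean over $Q$ of
$$N_{C\sigma}^2\big(m(X_i)+v_\sigma-R_Q(X_i)\big)$$
is $\lessapprox e_\sigma^2$.

For each fixed $R$, the corresponding summands lie in $[0,2]$. By Chernoff's inequality and a union bound over $R$, $Q$ and $\sigma$, each population mean is at most twice the empirical mean plus $C\ell e_\sigma^2$. Assumption 1 now gives a constant $C_1$ such that
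$$\frac1{|Q|}\int_QN_{C_1\sigma}\big(m(x)+v_\sigma-R_Q(x)\big)\,dx\le\ell^{C_1}e_\sigma\quad\text{for all }\sigma,Q.\tag{6}$$

Choose $\hat m\in\mathcal F$ and $\hat v_\sigma\in B_C$ that satisfy (6) in place of $m$ and $v_\sigma$. Put $G=m-\hat m$ and $w=\hat v_\sigma-v_\sigma$. By (5),
$$\frac1{|Q|}\int_QN_{2C_1\sigma}\big(G(x)-w\big)\,dx\lessapprox e_\sigma.\tag{7}$$

**Step 3: From averages to every point.** We use the self-correction of polynomials (Gemmell et al., 1991). Fix $x\in Q$, take $y$ uniform on $Q$, and put $x^{(j)}=x+\frac jJ(y-x)$. On $Q$, the map $G$ is within $C\sigma$ of a polynomial of degree less than $J$. Its $J$-th differences are therefore $O(\sigma)$, so
$$G(x)-w=\sum_{j=1}^J(-1)^{j+1}\binom Jj\big(G(x^{(j)})-w\big)+O(\sigma).$$
The coefficients are integers, so (5) applies. For $j\ge1$, the point $x^{(j)}$ has density at most $J^D/|Q|$ on $Q$. Averaging over $y$ and using (7) gives $N_{C\sigma}(G(x)-w)\lessapprox e_\sigma$ for every $x\in U_\sigma$.

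Consequently $N_{C\sigma}(u)\lessapprox e_\sigma$ for all $u\in G(V)-G(V)$. By Lemma 3 and (5), this bound extends to the convex hull of that set, with larger constants.

**Step 4: The body $K$.** Let $S$ be the set of $u\in B_{C_2}$ such that $N_{C_2\sigma}(tu)\le\ell^{C_2}e_\sigma$ for all $|t|\le1$ and all scales. This compact symmetric set is determined by the templates. For large $C_2$ it contains $B_\Delta$, and by Step 3 it contains $G(V)-G(V)$. Put $K=2\operatorname{conv}S$.

By Carathéodory's theorem, each point of $2K$ is a sum of $4(d+1)$ points $tu$ with $u\in S$ and $|t|\le1$. Assertion 3 follows from (5), (4) and assertion 1.

Finally, let $\hat g$ be the mean of $Y-\hat m(X)$ over fresh points in $V$, and put $f=\hat m+\hat g$. By Hoeffding's inequality and (3), $\hat g$ is within $C\sqrt\ell\,e_1\le\Delta$ of $\mathrm E[G(X)\mid X\in V]$. Thus $m-f\in\operatorname{conv}S+B_\Delta\subset K$ on $V$. ∎

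### A.3 Differences along near-periods

Fix a real Schwartz function $\kappa$ whose Fourier transform equals 1 on $B_{1/2}$ and vanishes outside $B_1$. Put $\kappa_r=r^{-d}\kappa(\cdot/r)$. For $\sigma\le r$, define $\kappa_{r,\sigma}$ by its Fourier transform $\hat\kappa(r\xi)e^{\sigma^2|\xi|^2/2}$. By scaling,
$$\|\kappa_{r,\sigma}\|_1\le C,\qquad \kappa_{r,\sigma}*\mu^\sigma=\kappa_r*\mu.\tag{8}$$
If the Fourier transform of $F\in L^1$ vanishes outside $B_{1/r}$, Bernstein's inequality $\|\partial_vF\|_1\le|v|\|F\|_1/r$ gives
$$\|a*F-F\|_1\le(\rho/r)\|F\|_1\quad\text{for }a\in\mathcal B(\rho).\tag{9}$$

**Lemma 4.** On the event of Proposition 1, for every $u\in2K$ and every scale $r$,
$$\|(T_u-1)^{q+1}(\kappa_r*\nu)\|_1\lessapprox(\Delta/r)^q .$$

**Proof.** Write $T=T_u$ and $F=\kappa_r*\nu$. A periodic function $\psi(t)=\sum_j\psi_je^{ijt}$ defines an operator $\psi(T)=\sum_j\psi_jT^j$ on $L^1$, of norm at most $\sum_j|\psi_j|$.

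Put $z(t)=|e^{it}-1|$, and let $\theta\le1$. Suppose that $\psi$ is supported in $\{z\le8\theta\}$, with $|\psi|\le M$ and $|\psi'|\le M/\theta$. Cauchy–Schwarz with weights $1+\theta^2j^2$ and Parseval's identity give
$$\textstyle\sum_j|\psi_j|\lesssim M.\tag{10}$$

Let $c_0$ be a small power of 2, chosen below, and put $\theta_0=\Delta/(c_0r)$. If $\theta_0>1$, the claim is trivial. Otherwise, fix a smooth $\phi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For dyadic $\theta\in[\theta_0,1]$, set
$$\psi_*=\phi(z/\theta_0),\qquad\psi^\theta=\phi(z/2\theta)-\phi(z/\theta),\qquad F_\theta=\psi^\theta(T)F.$$
These functions sum to one, and $\psi^\theta$ is supported in $\{\theta\le z\le4\theta\}$. On that set, $\tilde\psi=\phi(z/4\theta)-\phi(2z/\theta)$ equals one. Applying (10) to $\tilde\psi/(e^{it}-1)$ and to $\tilde\psi\,(e^{it}-1)^{q+1}$ gives
$$c_1\theta\|F_\theta\|_1\le\|(T-1)F_\theta\|_1,\qquad\|(T-1)^{q+1}F_\theta\|_1\lesssim\theta^{q+1}\|F_\theta\|_1,\tag{11}$$
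with an absolute constant $c_1>0$. In the same way, $\|(T-1)^{q+1}\psi_*(T)F\|_1\lesssim\theta_0^{q+1}$.

Now use assertion 3 at the scale $\sigma=c_0\theta r$. It provides $a,b\in\mathcal B(C\sigma)$ with $\|(Ta-b)*\nu^\sigma\|_1\lessapprox(\Delta/\sigma)^q$. By (8) and (10), the same bound holds for $(Ta-b)*F_\theta$. By (9) and (11),
$$c_1\theta\|F_\theta\|_1\le\|(Ta-b)*F_\theta\|_1+2Cc_0\theta\|F_\theta\|_1 .$$
Choose $c_0\le c_1/(4C)$ and absorb the last term. Then $\theta^{q+1}\|F_\theta\|_1\lessapprox(\Delta/r)^q$. Summing the second bound in (11) over the $O(\ell)$ values of $\theta$ completes the proof. ∎

### A.4 Correcting the residual law

The next lemma uses products of independent undersmoothed estimators, as in Newey and Robins (2018). Their common bias becomes part of the target.

**Lemma 5.** There is an unknown, nonrandom $b^*\in\mathcal B(\Delta)$ such that, with high probability, all moments of $\nu*b^*$ of order at most $q$ can be estimated with error $\lessapprox\Delta^q$.

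**Proof.** Cut $[0,1]^D$ into cubes of side $w\asymp(\ell^2/n)^{1/D}$. In the open unit cube, fix interpolation nodes for polynomials of degree less than $J$. Surround them by small disjoint balls, so that interpolation through any choice of one point per ball has uniformly bounded weights. Copy these balls into each cube by scaling.

With high probability, each of $q$ fresh parts of the sample meets every ball. On each cube, interpolate the responses of the first points falling in its balls. This gives maps $m_1,\dots,m_q$. For the analysis, extend each part to an infinite sequence, so that these maps are always defined.

The maps $m_j$ are bounded, independent and identically distributed. Their restrictions to different cubes are also independent. Their expectation $\bar m$, taken over both design and responses, satisfies $|m-\bar m|\le Cw^\beta\le\Delta$. Let $b^*$ be the law of $m(X)-\bar m(X)$ given $X\in V$.

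For $p\le q$ and coordinates $i_1,\dots,i_p$, average
$$\prod_{j=1}^p\big(Y-m_j(X)\big)_{i_j}$$
over fresh points in $V$. By Hoeffding's inequality, this average differs by $\lessapprox e_1$ from its mean given $m_1,\dots,m_q$.

That conditional mean is a weighted average of independent bounded terms, one for each cube. The weights sum to one and are at most $Cw^D/|V|\lessapprox e_1^2$. A second application of Hoeffding's inequality shows that it differs by $\lessapprox e_1$ from
$$\mathrm E\Big[\prod_j\big(Y-\bar m(X)\big)_{i_j}\ \Big|\ X\in V\Big].$$
By (3), this is within $Ce_1$ of the corresponding moment of $\nu*b^*$. Finally, $e_1\le\Delta^q$. ∎

We also need Whitney's theorem for convex bodies (Dekel and Leviatan, 2004). Let $\Phi$ be continuous on a convex body in $\mathbb R^d$. Suppose that all its differences of order $q+1$ at equally spaced collinear points of the body are at most $\eta$ in absolute value. Then $\Phi$ is uniformly within $C(d,q)\eta$ of a polynomial of degree at most $q$.

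Given $X\in V$, let $\mu$ be the law of $Y-f(X)$, and let $\pi$ be the law of $m(X)-f(X)$. Then $\pi$ is supported in $K$, and $\|\mu-\nu*\pi\|_1\lesssim e_1$ by (3).

**Lemma 6.** One can compute a signed measure $\hat\lambda$ with $\|\hat\lambda\|_1\le C$ such that, with high probability, for every scale $r$,
$$\|\kappa_r*(\mu*\hat\lambda-\nu*b^*)\|_1\lessapprox(\Delta/r)^q .$$

**Proof.** In this proof, moments have orders $0,\dots,q$. We first show that some signed measure $\lambda$ on $K$, with $\|\lambda\|_1\le C_3=C_3(d,q)$, gives $\pi*\lambda$ the same moments as $b^*$.

By John's theorem, a linear change of variables gives $B_1\subset K\subset B_{\sqrt d}$. Both $\pi$ and $b^*$ are probability measures on $K$. The equations for the moments of $\lambda$ are then triangular, with unit diagonal and bounded coefficients. Their solution is bounded. It is realized by a bounded combination of point masses at fixed interpolation nodes in $B_1$.

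Sample moments of fresh residuals estimate the moments of $\nu*\pi$ with error $\lessapprox\Delta^q$. Lemma 5 does the same for $\nu*b^*$. Among signed measures on $K$ of norm at most $C_3$, choose $\hat\lambda$ to minimize the largest estimated moment discrepancy between $\nu*\pi*\hat\lambda$ and $\nu*b^*$.

Put $\zeta=\pi*\hat\lambda-b^*$. This measure has bounded norm and is supported in $2K$. Comparison with $\lambda$ shows that the moments of $\nu*\zeta$ are $\lessapprox\Delta^q$ in absolute value. By triangularity, so are those of $\zeta$.

Fix a function $g$ with $|g|\le1$, and put $\Phi(u)=\int g\,T_u(\kappa_r*\nu)$. Any difference of order $q+1$ within $2K$ has its step in $2K$. Lemma 4 and Whitney's theorem give a polynomial $R$ of degree at most $q$ with
$$\sup_{2K}|\Phi-R|\lessapprox(\Delta/r)^q .$$

The derivatives of $\Phi$ of order $j$ are $O(r^{-j})$. On $B_\Delta\subset K$, the function $\Phi$ is therefore within $C(\Delta/r)^q$ of its Taylor polynomial of degree $q-1$, whose coefficients are $O(r^{-q})$. Comparing the two polynomials on $B_\Delta$ shows that the coefficients of $R$ are $\lessapprox r^{-q}$. Hence
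$$\Big|\int\Phi\,d\zeta\Big|\le\|\zeta\|_1\sup_{2K}|\Phi-R|+\Big|\int R\,d\zeta\Big|\lessapprox(\Delta/r)^q .$$
The supremum over $g$ of the left side is $\|\kappa_r*\nu*\zeta\|_1$. Replacing $\nu*\pi$ by $\mu$ adds $O(e_1)$. ∎

### A.5 Completion of the proof

The following lemma is a smooth version of the dyadic transport bound used by Fournier and Guillin (2015). For $q=2$, compare Bołbotowski and Bouchitté (2025).

**Lemma 7.** Let $\mu_1,\mu_2\in\mathcal B(2)$ and $\xi=\mu_1-\mu_2$. If $\|\kappa_r*\xi\|_1\lessapprox(\Delta/r)^q$ for all scales $r\ge r_0:=8\Delta$, then $W_q(\mu_1,\mu_2)\lessapprox\Delta$.

**Proof.** Let $\omega$ be a smooth probability density supported in $B_1$, and put $\omega_r=r^{-d}\omega(\cdot/r)$. The kernel $\kappa$ has integral one and all other moments zero. So Taylor's formula gives $\|\omega_r-\omega_r*\kappa_\rho\|_1\lesssim(\rho/r)^q$.

Also, $\kappa_{4\rho}*(\kappa_\rho-\kappa_{2\rho})=0$. With the sum taken over scales, it follows that
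$$\omega_r=\omega_r*\kappa_r+\sum_{r_0\le\rho<r}(\omega_r-\omega_r*\kappa_{4\rho})*(\kappa_\rho-\kappa_{2\rho})+(\omega_r-\omega_r*\kappa_{r_0}).$$
Convolving with $\xi$ gives $\|\omega_r*\xi\|_1\lessapprox(\Delta/r)^q$.

We now couple $\mu_1$ and $\mu_2$ in rounds $r=r_0,2r_0,\dots,1$. In round $r$, move each unpaired particle by an independent draw from $\omega_r$. Then pair off the common part of the two resulting densities.

After this round, the unpaired masses are the positive and negative parts of $\xi*\omega_{r_0}*\dots*\omega_r$. Each is at most $\|\omega_r*\xi\|_1$. Particles paired in round $r$ started at most $4r$ apart. Pair the final remainder arbitrarily. The resulting coupling of the starting points gives
$$W_q^q(\mu_1,\mu_2)\lesssim r_0^q+\sum_rr^q\|\omega_r*\xi\|_1\lessapprox\Delta^q.\qquad∎$$

Fix a scale $r\ge8\Delta$, and put $\sigma=r/8$ and $F_r=\kappa_r*\nu*b^*$. The window $V$ may hold too few points to estimate $F_r$ directly. The template, learned on the larger window $U_\sigma$, supplies a short list of candidates.

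For $a\in\mathcal B(3\sigma)$, define $w_a=\sum_{j\ge0}(\delta_0-a)^{*j}*\kappa_{r,\sigma}$. By (9), the series converges, $\|w_a\|_1\le C$, and $w_a*a=\kappa_{r,\sigma}$. Let $\mathcal G_r$ consist of the functions
$$w_a*T_v\chi_\sigma*b,\qquad a\in\mathcal N(3\sigma,\sigma),\quad b\in\mathcal N(5\sigma,\sigma),\quad v\text{ in a }\sigma\text{-net of }B_C.$$
By Lemma 1, $\log|\mathcal G_r|\lessapprox1$.

Convolve the two blurred laws in assertion 1 with $b^*$. Absorb the rounding of $v_\sigma$ into the blur of the template, and apply Lemma 1. This gives $a,b,v$ as above with
$$\|\nu^\sigma*b^**a-T_v\chi_\sigma*b\|_1\lessapprox e_\sigma .$$
Convolving with $w_a$ shows that some $F^\circ\in\mathcal G_r$ has $\|F^\circ-F_r\|_1\lessapprox(\Delta/r)^q$.

We select from $\mathcal G_r$ by the method of Yatracos (1985). Let $\hat\mu$ be the empirical law of fresh residuals $Y-f(X)$ with $X\in V$. For each $g=\operatorname{sign}(F-F')$ with $F,F'\in\mathcal G_r$, put
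$$\Lambda(g)=\int g\,(\kappa_r*\hat\mu*\hat\lambda).$$
This is an average of at least $ce_1^{-2}$ independent bounded variables. By Hoeffding's inequality, a union bound and Lemma 6, with high probability $|\Lambda(g)-\int gF_r|\lessapprox(\Delta/r)^q$ for all these $g$ and all $r$.

Let $\hat F_r\in\mathcal G_r$ minimize $\max_g|\Lambda(g)-\int gF|$. Comparing with $F^\circ$ and taking $g=\operatorname{sign}(\hat F_r-F^\circ)$ gives $\|\hat F_r-F_r\|_1\lessapprox(\Delta/r)^q$.

Finally, let $\hat\nu\in\mathcal B(2)$ minimize $\max_rr^q\|\kappa_r*\hat\nu-\hat F_r\|_1$. Since $\nu*b^*$ is a competitor, Lemma 7 gives $W_q(\hat\nu,\nu*b^*)\lessapprox\Delta$. Also $W_q(\nu*b^*,\nu)\le\Delta$. The exceptional events add $O(1/n)$ to $\mathrm EW_q^q$. Since $\Delta\lessapprox\varepsilon_n$, the upper bound follows. ∎

### A.6 Proof of Corollary 1

Take $\hat\nu$ for $q=2$ and center it, which at most doubles its error. Use the score of the Ornstein–Uhlenbeck process started from $\hat\nu$. At time $\log n$, the law of this process is within $O(1/n)$ of $N(0,I)$ in total variation.

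The reverse dynamics sample the starting point given the endpoint. So $\hat p=T_{f_\phi(x_0)}\nu'$, where $\nu'$ is carried by the support of $\hat\nu$ and $\|\nu'-\hat\nu\|_1\lesssim1/n$. All supports are bounded, so replacing $\nu'$ by $\hat\nu$ changes the squared distance by $O(1/n)$. Apply (2) and Theorem 1. ∎

## Appendix B. Proof of the lower bound in Theorem 1

Take a uniform design. We prove one bound for each term in $\varepsilon_n$, using $W_q\ge W_1$ where convenient. Scalar examples are placed in the first coordinate.

### B.1 Bounds that hold with a known mean

These two constructions are standard (compare Singh and Póczos, 2018). Both have $m=0$.

First, put $e=n^{-1/(2+k/\alpha)}$ and $t(x)=c\,(e-\max_{j\le k}|x_j-x_{0j}|^\alpha)_+$, where an empty maximum is zero. Let $\nu_x$ give masses $(\frac14+t,\frac12-2t,\frac14+t)$ to $(-1,0,1)$, and compare with $t=0$. Both models satisfy Assumption 3. The squared Hellinger distance between the two samples is $\lesssim nc^2e^{2+k/\alpha}=c^2$. The two targets have $W_q^q\ge2ce$. For small $c$, Le Cam's two-point bound gives risk $\gtrsim e^{1/q}$.

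Second, choose points $z_{i,0},z_{i,1}$ for $i\le2n$ such that all the points $\pm z_{i,j}$ lie in $B_1$ and are $cn^{-1/d}$-separated. For $\omega\in\{0,1\}^{2n}$, let $\nu_\omega$ be uniform on $\{\pm z_{i,\omega_i}\}$. Then $W_1(\nu_\omega,\nu_{\omega'})$ is at least $cn^{-1/d}$ times the fraction of differing bits. Under a uniform prior, at least $n$ bits remain unobserved. The risk is therefore $\gtrsim n^{-1/d}$.

### B.2 The price of the unknown mean

We compare two interlaced lattice laws. The reduction to small clusters of design points resembles an argument of Shen et al. (2020).

Put $h=(c/n)^{1/D}$, $b=h^\beta/\ell$ and $a=b/\ell^2$. For $\iota\in\{0,\frac12\}$, let $\nu^{(\iota)}$ be the law on $a(\mathbb Z+\iota)$ with weights $e^{-4\ell z^2}/A_\iota$, where $A_\iota$ is the normalizing constant. Both laws are symmetric, and their supports are $a/2$ apart.

Fix a smooth $\psi$ supported in $[-1,1]^D$ whose integer translates sum to one. Under both hypotheses, take
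$$m(x)=\sum_j\xi_j\,\psi(x/h-j),\qquad \xi_j\sim N(0,b^2)\text{ independent}.$$
With probability $1-o(1)$, the relevant coefficients are $o(h^\beta)$, so that $m\in\mathcal F$.

Join two design points if their sup-distance is at most $2h$. Counting spanning trees, the probability that there is a connected set of $l$ points is at most
$$\binom nl\,l^{l-2}(4h)^{D(l-1)}\le en\,(e4^Dc)^{l-1}.$$
For small $c$, with probability $1-o(1)$ every component has at most $\ell$ points. Fix such a design. Different components involve disjoint sets of coefficients, so their responses are independent.

Consider a component with $l\le\ell$ points, involving $M\le2^D\ell$ coefficients. Their average $t\sim N(0,b^2/M)$ is independent of their deviations from it. Reveal these deviations, which can only help the statistician.

Since the translates of $\psi$ sum to one, the data become $Z_i=t+E_i$, with independent $E_i\sim\nu^{(\iota)}$. Use Lebesgue measure for $z_1$ and counting measure for the differences $z_i-z_1\in a\mathbb Z$. If $\varphi$ is the density of $t$, the density of the data is
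$$p_\iota(z)=A_\iota^{-l}\sum_{t\in z_1-a(\mathbb Z+\iota)}\varphi(t)\exp\Big(-4\ell\sum_i(z_i-t)^2\Big).$$

The summand is a Gaussian function of $t$, with variance $v=(M/b^2+8\ell l)^{-1}\gtrsim b^2/\ell$. By Poisson summation, its sum over any translate of $a\mathbb Z$ equals $a^{-1}$ times its integral, up to relative error
$$O(e^{-2\pi^2v/a^2})=O(n^{-4}).$$
The same argument gives $A_0/A_{1/2}=1+O(n^{-4})$. Thus $p_0/p_{1/2}=1+O(\ell n^{-4})$ uniformly. There are at most $n$ components, so the two laws of the full sample are $o(1)$ apart in total variation.

Now condition the prior on $m\in\mathcal F$, and condition each noise law on $[-1,1]$, which removes mass $O(n^{-4})$. This changes the laws of the sample by $o(1)$, and Assumptions 1–3 then hold. The two targets remain at least $a/2$ apart. Le Cam's bound gives risk $\gtrsim a\asymp n^{-\beta/D}/\ell^3$. ∎

## Appendix C. Proof of Theorem 2

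### C.1 Upper bound

On half of the sample, fit a local polynomial estimator $f$ (Stone, 1982). Since the noise is bounded, Hoeffding's inequality gives $\|f-m\|_\infty\le w:=\ell\delta_n$ with probability $1-O(1/n)$.

Cut $\mathbb R$ into intervals $I$ of length $w$. For $u\in I$, let $\hat P_u$ be the empirical law of the remaining responses for which $f(X_i)$ lies in $I$ or an adjacent interval. Use $\delta_0$ if there are none.

These observations have $|m(X_i)-u|\le3w$. By Assumption 4, their common law is within $Cw$ of $P_u$ in $W_q^q$. Their number is binomial, with success probability at least $p_I=\Pr(m(X)\in I)$.

The empirical law of $N$ points on a bounded interval satisfies $\mathrm EW_q^q\lesssim\mathrm EW_1\lesssim N^{-1/2}$. Only $O(1/w)$ intervals have $p_I>0$. Hence
$$\mathcal R(\hat P)^q\lesssim w+\sum_I\sqrt{p_I/n}\lesssim w+(nw)^{-1/2}.$$
Since $\beta\le D$, we have $w\ge n^{-1/3}$, and the right side is $O(w)$. If $m$ is known, the same argument applies with $f=m$ and $w=n^{-1/3}$. ∎

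### C.2 Lower bound

**Step 1: Two hypotheses.** Take a uniform design, and cut $[0,1]^D$ into cubes of side $h\asymp n^{-1/(2\beta+D)}$. Fix a smooth $\psi\ge0$ with compact support in the open unit cube. Choose it to be an affine function of $x_1$ on a sub-box, where it ranges over $[\frac1{30},1]$. Let $\psi_j$ be its copy on the $j$-th cube.

Put $\epsilon=ch^\beta$, $v=1/(1000\ell)$ and $\omega=\ell^2$. Under both hypotheses, take
$$m=\epsilon\sum_je^{z_j}\psi_j,$$
where the $z_j$ are independent $N(0,v)$ variables conditioned on $[-1,1]$. For small $c$, we have $m\in\mathcal F$. For every value of $(z_j)$, the law of $m(X)$ dominates a constant multiple of the uniform law on $I=[\epsilon/10,\epsilon/5]$.

Define $t(u)=c\,u\cos(\omega\log u)/\omega$ on $(0,1]$, and extend it continuously by constants. It is $2c$-Lipschitz. Let $p(\cdot\,;t)$ give masses $(\frac14+t,\frac12-2t,\frac14+t)$ to $(-1,0,1)$.

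Let $\bar\nu_u^\pm$ be the law of $S/2+W$. Here $S\sim p(\cdot\,;\pm t(u))$, and $W$ is an independent $N(0,v)$ variable conditioned on $|W|\le\frac1{10}$. Both families satisfy Assumption 4.

To transport $\bar\nu_u^+$ to $\bar\nu_u^-$, mass $4|t(u)|$ must cross a gap of width $\frac3{10}$. Therefore
$$\frac1{|I|}\int_IW_q^q(\bar\nu_u^+,\bar\nu_u^-)\,du\gtrsim\frac\epsilon\omega\asymp\frac{\delta_n}{\ell^2}.$$
By Le Cam's bound, it suffices to show that the two laws of the sample are $o(1)$ apart in total variation.

**Step 2: The likelihood in one cube.** Remove the conditioning on the variables $W_i$, at cost $O(n^{-4})$. Reveal the labels $S_i$, so that the data are $S_i$ and $Z_i=m(X_i)+W_i$. Fix a design with at most $2nh^D\lesssim\epsilon^{-2}$ points in each cube; this has probability $1-o(1)$. Given the design, different cubes are independent.

Consider cube $j$, with $l$ points. Put $a_i=\epsilon\psi_j(X_i)$, and discard points with $a_i=0$, which carry no information. Let $\varphi_v$ be the $N(0,v)$ density, and define
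$$\Gamma(z,\vartheta)=\prod_i\varphi_v(Z_i-a_ie^z)\ p\Big(S_i;\ \frac{c\,a_ie^z}{\omega}\cos(\vartheta+\omega\log a_i)\Big).$$
Given $z_j=z$, the density of the data is $\Gamma(z,\omega z)$ under one hypothesis and $\Gamma(z,\omega z+\pi)$ under the other.

Expand $\Gamma(z,\vartheta)=\sum_{|r|\le l}\Gamma_r(z)e^{ir\vartheta}$. Each $\Gamma_r$ is entire in $z$. Suppose that $|\Re z|\le1$, $|\Im z|\le\sqrt v$ and $\vartheta$ is real. Then each Gaussian factor has $L^1$ norm
$$\exp\big((\Im(a_ie^z))^2/2v\big)\le e^{C\epsilon^2}.$$
For small complex $t$, we also have $\sum_S|p(S;t)|\le1+C|t|^2$, because the real parts sum to one and are bounded below. So the $L^1$ norm of $\Gamma(z,\vartheta)$ over the data is at most $e^{Cl\epsilon^2}\le C$. The same bound holds for each Fourier coefficient $\Gamma_r(z)$.

**Step 3: Averaging over the height.** The term $r=0$ is the same under both hypotheses. For $r\ne0$, consider
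$$\int_{-1}^1\Gamma_r(z)\,e^{ir\omega z}\varphi_v(z)\,dz,$$
and move the contour to $\Im z=\sqrt v\operatorname{sign}r$. In $L^1$ norm, the horizontal side contributes $O(e^{-\omega\sqrt v})$ and the two vertical sides contribute $O(e^{-1/(2v)})$. Both are $O(n^{-4})$.

There are at most $2n$ nonzero values of $r$ and at most $n$ cubes. Summing over them shows that the total variation distance is $o(1)$. ∎
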